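# A SHORT PROOF OF THE CLUSTERING THEOREM FOR SINE TRANSFORM PRECONDITIONED LANCZOS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng's analysis of the preconditioned Lanczos (PL) method rests on a clustering theorem for shifted symmetric Toeplitz matrices with a positive continuous generating function. It states that the optimal sine transform preconditioner clusters the spectra around 1, provided that the shifts stay a fixed distance below the spectrum of the unshifted preconditioner. In this paper, we give a short proof from the Weierstrass theorem, the addition formula for the sine, and a dimension count. Positivity of the generating function is not needed. We also show that Rayleigh quotient shifts cannot keep such a distance as the order $n$ grows. Without it the number of outliers can be unbounded, but it is $o(n)$ if the generating function attains its minimum only on a null set.

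**Key words.** Toeplitz matrix, sine transform matrix, preconditioning, clustered spectrum, Lanczos method

**AMS subject classifications.** 65F10, 65F15, 15B05

## 1. Introduction

A real continuous function $f$ on $[0,\pi]$ generates the $n$-by-$n$ symmetric *Toeplitz* matrices

$$
T_n=T_n[f]=[t_{l-k}]_{l,k=1}^n,\qquad t_s=\frac1\pi\int_0^\pi f(\theta)\cos s\theta\,d\theta. \tag{1.1}
$$

For positive $f$, Ng [13] computed the minimum eigenvalue of $T_n$ by the PL method of Morgan and Scott [12]. His preconditioner is the optimal sine transform approximation of Chan, Ng, and Wong [3], an analogue of T. Chan's optimal circulant [5]. His main theorem [13, Theorem 3.2] bounds the number of eigenvalues of the shifted, preconditioned matrices outside $(1-\epsilon,1+\epsilon)$, under a gap condition on the initial shift. The bound is independent of $n$ and of the iteration number.

The proof in [13] quotes its essential step from [3], namely that the difference between $T_n$ and its preconditioner is clustered at zero. There are three established approaches to such results.

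(i) One can work out the entries of the preconditioner. Explicit formulae and clustering theorems are given in [3] and, for eight transforms and $f$ in the Wiener class, by Kailath and Olshevsky [10].

(ii) One can prove a Korovkin-type theorem and check it on test functions, as Serra did [14]. See [11] for extensions and [7] for a recent account.

(iii) The shortest approach known to us is that of Tyrtyshnikov [16] and of Di Benedetto and Serra Capizzano [6]. For polynomial $f$, one finds a matrix in the sine algebra at bounded Frobenius distance from $T_n$. Optimality transfers this bound to the preconditioner, and Tyrtyshnikov's lemma turns it into a cluster. The cluster is then transferred to continuous $f$ and finally to the preconditioned matrix; cf. [11, Lemmas 3.1 and 3.4].

Our purpose is to prove Ng's theorem directly. We observe that, in the sine basis, a band Toeplitz matrix is a diagonal matrix plus a matrix of bounded rank *whose entries are $O(1/n)$*. The preconditioner is the diagonal part in that basis, so the theorem follows by subtracting diagonals. We need no formula for the entries of the preconditioner, no description of the sine algebra, no Frobenius norm or optimality property, and no intermediate clustering result.

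Two ingredients are borrowed. The use of the Weierstrass theorem to obtain a splitting into low rank and small norm goes back to R. Chan and Yeung [4]. That sine vectors are eigenvectors of a symmetric band Toeplitz matrix except in the boundary rows is the fact underlying the preconditioners of [1, 2].

In section 2, we fix the notation. In section 3, we prove the clustering theorem and derive a bound for the Lanczos iteration. Sections 4 and 5 examine the gap condition and are not needed for the proof.

## 2. Sine transform preconditioners

Throughout, $\|\cdot\|$ is the 2-norm, and $\operatorname{diag}(A)$ is the diagonal part of a matrix $A$. For real continuous $g$ and $x\in\mathbb R^n$, (1.1) gives the classical identity [9]

$$
x^TT_n[g]x=\frac1\pi\int_0^\pi g(\theta)\Big|\sum_{l=1}^n x_le^{il\theta}\Big|^2d\theta .
$$

Since $T_n[1]=I$, it follows that

$$
\lambda_{\min}(T_n[g])\ge\min g,\qquad \|T_n[g]\|\le\max|g|. \tag{2.1}
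$$

The discrete sine transform is the symmetric orthogonal matrix $\Psi$ with entries

$$
\Psi_{lj}=\sqrt{\frac2{n+1}}\,\sin l\omega_j,\qquad \omega_j=\frac{\pi j}{n+1},\qquad 1\le l,j\le n .
$$

As in [13], we put

$$
\Delta=\operatorname{diag}(\Psi T_n\Psi),\qquad \alpha_n=\min_j\Delta_{jj}.
$$

For a shift $\rho<\alpha_n$, the preconditioner for $T_n-\rho I$ is $\Psi\Delta\Psi-\rho I=QQ^T$, where $D=\Delta-\rho I$ and $Q=\Psi D^{1/2}$. The condition $\rho<\alpha_n$ says exactly that the preconditioner is positive definite, as the method requires. The preconditioned matrix is

$$
B_n(\rho)=Q^{-1}(T_n-\rho I)Q^{-T}=I+D^{-1/2}(\Psi T_n\Psi-\Delta)D^{-1/2}. \tag{2.2}
$$

One outer step of the PL method starts from a vector $x_k$ with Rayleigh quotient $\rho_k^{(n)}=x_k^TT_nx_k/x_k^Tx_k$. It applies the Lanczos method to $B_n(\rho_k^{(n)})$ with starting vector $Q^Tx_k$. It then sets $x_{k+1}=Q^{-T}y_k$, where $y_k$ is the Ritz vector for the smallest Ritz value.

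## 3. Clustering and the convergence of the Lanczos iteration

We treat all shifts below $\alpha_n-\delta$ at once. Eigenvalues are counted with multiplicity.

THEOREM 3.1. *Let $f$ be a real continuous function on $[0,\pi]$ and let $\epsilon,\delta>0$. There are positive integers $N_1$ and $N_2$ such that, for all $n>N_1$ and all $\rho\le\alpha_n-\delta$, at most $N_2$ eigenvalues of $B_n(\rho)$ lie outside $(1-\epsilon,1+\epsilon)$.*

*Proof.* Let $\eta=\epsilon\delta/4$. By the Weierstrass theorem, there is a cosine polynomial $p(\theta)=\sum_{|s|\le m}b_s\cos s\theta$, with $m\ge1$ and $b_{-s}=b_s$, such that $|f-p|\le\eta$ on $[0,\pi]$. The matrix $T_n[p]$ is banded with diagonals $b_s$. Let $\Lambda$ be the diagonal matrix with entries $p(\omega_j)$, and set

$$
R=T_n[p]\Psi-\Psi\Lambda .
$$

The addition formula gives

$$
\sum_{|s|\le m}b_s\sin(l+s)\omega_j=p(\omega_j)\sin l\omega_j ,
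$$

so row $l$ of $R$ vanishes for $m<l\le n-m$. The other rows, at most $2m$ in number, have entries bounded by $2\beta\sqrt{2/(n+1)}$, where $\beta=\sum|b_s|$. Hence $L=\Psi R$ has rank at most $2m$ and entries bounded by $8m\beta/(n+1)$. Choose $N_1\ge 8m\beta/\eta$ and let $n>N_1$, so that these entries are bounded by $\eta$.

We now have

$$
\Psi T_n\Psi=\Lambda+L+E,\qquad E=\Psi T_n[f-p]\Psi, \tag{3.1}
$$

and $\|E\|\le\eta$ by (2.1). Subtracting from each side its diagonal part removes $\Lambda$ and leaves

$$
\Psi T_n\Psi-\Delta=L+F,\qquad F=E-\operatorname{diag}(E)-\operatorname{diag}(L),\qquad \|F\|\le3\eta. \tag{3.2}
$$

The null space of $LD^{-1/2}$ has codimension at most $2m$. For $y$ in this space, (2.2), (3.2), and $D\ge\delta I$ give

$$
\|(B_n(\rho)-I)y\|=\|D^{-1/2}FD^{-1/2}y\|\le\tfrac34\epsilon\|y\|. \tag{3.3}
$$

On the span of the eigenvectors with eigenvalues outside $(1-\epsilon,1+\epsilon)$, the left-hand side is at least $\epsilon\|y\|$, since $B_n(\rho)$ is symmetric. The two subspaces therefore meet only in $0$, and the second has dimension at most $N_2=2m$. □

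Ng's theorem is the special case in which the shifts come from the PL method.

COROLLARY 3.2 (Ng [13, Theorem 3.2]). *Let $f$ be positive and continuous on $[0,\pi]$. Suppose that the initial shifts $\rho_0^{(n)}<\alpha_n$ satisfy $\inf_n|\alpha_n-\rho_0^{(n)}|\ge\delta>0$. Then for each $\epsilon>0$ there are $N_1$ and $N_2$ such that, for all $n>N_1$ and $k\ge0$, at most $N_2$ eigenvalues of $B_n(\rho_k^{(n)})$ lie outside $(1-\epsilon,1+\epsilon)$.*

*Proof.* The shifts do not increase, as noted in [12]. Indeed, the starting vector $Q^Tx_k$ has Rayleigh quotient $0$ for $B_n(\rho_k^{(n)})$, so the smallest Ritz value is nonpositive. Thus

$$
x_{k+1}^T(T_n-\rho_k^{(n)}I)x_{k+1}=y_k^TB_n(\rho_k^{(n)})y_k\le0,
$$

that is, $\rho_{k+1}^{(n)}\le\rho_k^{(n)}$. Every shift is therefore at most $\alpha_n-\delta$, and Theorem 3.1 applies. □

We remark that the constants are explicit: $N_2$ is twice the degree of any nonconstant cosine polynomial within $\epsilon\delta/4$ of $f$.

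Next we record the consequence for the inner iteration. The argument is the standard Chebyshev estimate [8, section 9.1] with the outliers annihilated, as outlined in [13].

COROLLARY 3.3. *In the setting of Theorem 3.1, let $n>N_1$ and $\rho\le\alpha_n-\delta$. Let $\lambda$ be the smallest eigenvalue of $B=B_n(\rho)$, with unit eigenvector $z$. Let $\mu_1,\dots,\mu_r$ be the distinct eigenvalues other than $\lambda$ outside $[1-\epsilon,1+\epsilon]$, and let $\Pi$ be the spectral projector for this interval. In exact arithmetic, the smallest Ritz value $\theta_j$ after $j>N_2$ Lanczos steps from a vector $q$ satisfies*

$$
\lambda\le\theta_j\le\lambda+K\,\frac{(1+\epsilon-\lambda)C_2}{c_{j-N_2-1}(1+2C_1)^2}, \tag{3.4}
$$

*provided that no denominator vanishes. Here $c_i$ is the Chebyshev polynomial of degree $i$, and*

$$
C_1=\frac{1-\epsilon-\lambda}{2\epsilon},\qquad C_2=\frac{\|\Pi q\|^2}{(q^Tz)^2},\qquad K=\max_{|x-1|\le\epsilon}\prod_{i=1}^r\Big(\frac{x-\mu_i}{\lambda-\mu_i}\Big)^2 .
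$$

*Proof.* The matrix $B$ has unit diagonal, so $\lambda\le1$. Since $r\le N_2$, the polynomial

$$
\phi(x)=c_{j-N_2-1}\Big(\frac{1-x}{\epsilon}\Big)\prod_{i=1}^r\frac{x-\mu_i}{\lambda-\mu_i}
$$

has degree less than $j$, and $v=\phi(B)q$ lies in the $j$th Krylov subspace. Expanding $q$ in eigenvectors gives

$$
v^T(B-\lambda I)v\le K(1+\epsilon-\lambda)\|\Pi q\|^2,\qquad v^Tv\ge c_{j-N_2-1}(1+2C_1)^2(q^Tz)^2 .
$$

Now use $\lambda\le\theta_j\le v^TBv/v^Tv$. □

The estimate in [13, Corollary 3.4] is printed without the factor $K$. We have $K\le1$ if $\lambda\le1-\epsilon$ and no eigenvalue lies strictly between $\lambda$ and $1-\epsilon$. In general, annihilating the outliers produces this factor, and we do not claim (3.4) without it.

## 4. An application to Rayleigh quotient shifts

The diagonal of (3.1) shows that $|\Delta_{jj}-f(\omega_j)|\le3\eta$ for $n>N_1$. Since $\eta$ is arbitrary,

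$$
\max_j|\Delta_{jj}-f(\omega_j)|\to0,\qquad\text{and hence}\qquad \alpha_n\to f_{\min}=\min f. \tag{4.1}
$$

By (2.1), every Rayleigh quotient of $T_n$ is at least $f_{\min}$. Therefore, if $\lambda_{\min}(T_n)\le\rho_0^{(n)}<\alpha_n$, as in the PL method and in [13, Lemma 3.1], then $\alpha_n-\rho_0^{(n)}\to0$. Read literally, the gap condition of [13] thus cannot hold for all $n$.

This is why we proved Theorem 3.1 for arbitrary $\rho\le\alpha_n-\delta$. That statement is not vacuous, and it covers every nonincreasing sequence of shifts that starts with the required gap. For positive $f$ it includes $\rho=0$, with $\delta=f_{\min}$.

For the shifts that the algorithm does produce, the same proof gives a weaker cluster. Results of this type for generating functions with zeros go back to Tyrtyshnikov [15]; see also [6].

THEOREM 4.1. *Let $f$ be real and continuous on $[0,\pi]$, and suppose that $\{f=f_{\min}\}$ has Lebesgue measure zero. For each $\epsilon>0$, the number of eigenvalues of $B_n(\rho)$ outside $(1-\epsilon,1+\epsilon)$ is $o(n)$, uniformly in $\rho<\alpha_n$.*

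*Proof.* Fix $\delta>0$ and take the splitting (3.2), which does not involve $\rho$. Let $J=\{j:\Delta_{jj}<\alpha_n+\delta\}$, so that $D_{jj}\ge\delta$ for $j\notin J$. In addition to $LD^{-1/2}y=0$, require that both $y$ and $(B_n(\rho)-I)y$ vanish on $J$. Only the entries $D_{jj}$ with $j\notin J$ then enter (3.3), so that bound still holds. Hence there are at most $2m+2|J|$ outliers for $n>N_1$.

By (4.1), for large $n$ every $j\in J$ satisfies $f(\omega_j)\le f_{\min}+2\delta$. Take a continuous function with values in $[0,1]$ that equals $1$ where $f\le f_{\min}+2\delta$ and $0$ where $f\ge f_{\min}+3\delta$. Its Riemann sums give

$$
\limsup_{n\to\infty}\frac{2m+2|J|}{n}\le\frac2\pi\operatorname{meas}\{f\le f_{\min}+3\delta\}.
$$

The right-hand side tends to $0$ with $\delta$. □

## 5. An example

Finally, we show that the gap cannot be dropped from Theorem 3.1, even for a positive cosine polynomial. Let $f(\theta)=1+(2-2\cos\theta)^2$ and $1\le\rho<\alpha_n$. This range contains every shift that the PL method can use. With $G=\operatorname{tridiag}(-1,2,-1)$, we have

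$$
T_n=I+G^2+e_1e_1^T+e_ne_n^T ,
$$

and $\Psi G\Psi$ is diagonal with entries $4\sin^2(\omega_j/2)$. Therefore $D_{jj}=u_j+v_j$, where

$$
u_j=1-\rho+16\sin^4\frac{\omega_j}2,\qquad v_j=\frac{16}{n+1}\sin^2\frac{\omega_j}2\cos^2\frac{\omega_j}2 .
$$

Let $M=\lfloor\sqrt{n+1}/2\rfloor$. Since $\tan t\le4t/\pi$ on $[0,\pi/4]$, for $j\le M$ we have $\tan^2(\omega_j/2)\le1/(n+1)$, and hence $u_j\le v_j$.

Consider the vectors $w$ that are supported on the first $M$ coordinates and satisfy $e_1^T\Psi w=e_n^T\Psi w=0$. They form a space of dimension at least $M-2$. For $y=D^{1/2}w$,

$$
y^TB_n(\rho)y=\sum_{j\le M}u_jw_j^2\le\frac12\sum_{j\le M}(u_j+v_j)w_j^2=\frac12\,y^Ty .
$$

By the minimax principle, $B_n(\rho)$ has at least $\lfloor\sqrt{n+1}/2\rfloor-2$ eigenvalues not exceeding $1/2$.
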